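\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Privacy-Utility Bounds With Direct Access
to the Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who sees private data $X$ and useful data $Y$ releases $U$,
seeking the largest $I(Y;U)$ subject to $I(X;U)\le\epsilon$. Zamani,
Oechtering and Skoglund stated five lower bounds and an upper bound on
this trade-off, relying on four functional representation lemmas and a
separation technique.

We give a short, self-contained proof of their theorem, including its
tightness statements, after making three necessary corrections to the
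printed statement. A coin toss reduces the problem to $\epsilon=0$. The
estimate needed there, a form of the Strong Functional Representation
Lemma, is derived from one identity and two first moments. The proof
also yields a stronger lower bound.
\end{abstract}

\section{Introduction}
Let the random variables (RVs) $X$ and $Y$ be the private and the useful
data of an agent. Having seen both, the agent hands a user a third RV
$U$. The user gains $I(Y;U)$, and the leakage $I(X;U)$ may not exceed a
budget $\epsilon$. The question is how large the gain can be.

In \cite{asoodeh}, this question is treated for an agent who sees only
$Y$. The trade-off is shown there to be concave in $\epsilon$, and
hence to lie above its chord. In \cite{shkel}, the agent also sees $X$,
and the Functional Representation Lemma (FRL) gives bounds for
$\epsilon=0$. In \cite{zos22,zos24}, the FRL and the Strong Functional
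Representation Lemma (SFRL) of \cite{lielgamal} are extended to positive
leakage by revealing $X$ with a suitable probability. In \cite{zos23},
Zamani, Oechtering and Skoglund separate $X$ into a pair $(X_1,X_2)$ and
reveal only $X_2$. This adds two lower bounds, and all the bounds are
collected in \cite[Theorem~1]{zos23}.

The hardest ingredient of that theorem is the SFRL, which is quoted
there. In \cite{lielgamal,lianantharam,li24}, it is proved by coding the
index of a point selected from a Poisson process. In the recent works
\cite{hill,flamich,li26}, it is proved through an intermediate quantity,
the functional information or its exponential variant.

Here we prove \cite[Theorem~1]{zos23} using only Jensen's inequality and
the basic rules for entropy. There are two simplifications. First, we
spend the leakage budget on revealing $Y$. This is the chord argument of
\cite{asoodeh}. In \cite{zos23} it supplies one of the five lower
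bounds, but we show that it reduces all five to $\epsilon=0$. Second, we
prove the required SFRL estimate directly, with no index and no
intermediate information measure. The construction is that of
\cite{lielgamal}, and our analysis of it is closest to
\cite{flamich,li26}. Section~\ref{sec:comp} sets out what is shared with
these works and which steps disappear.

\section{System Model and Problem Formulation}
As in \cite{zos23}, the alphabet $\mathcal X$ of $X$ is finite and the
alphabet $\mathcal Y$ of $Y$ is at most countable. We write $p(x)$,
$p(y)$ and $p(y|x)$ for the marginal and conditional probabilities under
$P_{XY}$, and we discard letters of probability zero. Logarithms are
binary, and $0\cdot\infty=0$. We abbreviate $I=I(X;Y)$, which is finite
because $I\le H(X)$.

The quantity of interest is
\begin{align}
h_\epsilon=\sup_{P_{U|X,Y}:\ I(X;U)\le\epsilon} I(Y;U).\label{eq:h}
\end{align}
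Let $g_0$ be the same supremum for $\epsilon=0$ under the additional
Markov condition $X-Y-U$, so that $g_0\le h_0$. When $\epsilon\ge I$ the
agent can release $Y$ itself. We therefore take $0\le\epsilon<I$ and put
\begin{align*}
t=\epsilon/I\in[0,1).
\end{align*}

\section{Main Results}
We begin with two lemmas, one for zero leakage and one for passing to
positive leakage. The theorem is then read off from them.

\begin{lemma}[Zero leakage]\label{lem:zero}
The pair $(X,Y)$ can be realized as $(X,F(X))$, where the random
function $F:\mathcal X\to\mathcal Y$ is independent of $X$ and
\begin{align}
H(Y|F)&\le I+\log(I+1)+2,\label{eq:strong}\\
H(Y|F)&\le H(X)=I+H(X|Y).\label{eq:weak}
\end{align}
Inequality \eqref{eq:weak} is strict if $H(X|Y)>0$.
\end{lemma}

\begin{proof}
Let $T=(T_y)_{y\in\mathcal Y}$ be independent exponential RVs of mean
one, independent of $X$. As in \cite{lielgamal}, define
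\begin{align*}
F(x)=\operatorname*{arg\,min}_y\frac{T_y}{p(y|x)},\qquad
M_x=\min_y\frac{T_y}{p(y|x)},
\end{align*}
where $T_y/0=\infty$. If $p(y|x)>0$, the probability that $T_y/p(y|x)$
exceeds $m\ge0$ and is smaller than each of the other ratios is
\begin{align*}
\int_m^\infty p(y|x)\prod_{y'\in\mathcal Y}e^{-p(y'|x)v}\,dv
=p(y|x)e^{-m}.
\end{align*}
At $m=0$ these probabilities sum to one. So the minimizer almost surely
exists and is unique, $F(x)$ has law $p(\cdot|x)$, and $M_x$ is
exponential with mean one. We may thus set $Y=F(X)$.

\emph{Proof of \eqref{eq:strong}:}
Let $\pi(y)=\sum_{x:F(x)=y}p(x)$. This is the conditional law of $Y$
given $T$, and also given $F$, so $H(Y|F)=\E[-\log\pi(Y)]$. Put
\begin{align*}
s&=\frac1{I+1}, &
w_y&=s\Big(1+\frac{T_y}{p(y)}\Big)^{-1-s},\\
A&=\frac{w_Y}{\pi(Y)}, &
B&=\frac{p(Y)+T_Y}{p(Y|X)}.
\end{align*}
By these definitions,
\begin{align}
-\log\pi(Y)={}&\log\frac1s+\log A\nonumber\\
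&+(1+s)\Big(\log\frac{p(Y|X)}{p(Y)}+\log B\Big).\label{eq:id}
\end{align}
The means of $A$ and $B$ satisfy
\begin{align*}
\E A&\stackrel{(a)}{\le}\sum_y\E w_y
\stackrel{(b)}{\le}\sum_y\int_0^\infty
 s\Big(1+\frac v{p(y)}\Big)^{-1-s}dv\\
&=\sum_y p(y)=1,\\
\E B&\stackrel{(c)}{=}\sum_{x,y:\,p(y|x)>0}p(x)p(y)+\E M_X\le2.
\end{align*}
Here (a) uses $\E[A|T]=\sum_{y:\pi(y)>0}w_y$, (b) uses that the density
of $T_y$ is at most one, and (c) uses $T_Y/p(Y|X)=M_X$. Jensen's
inequality gives $\E\log A\le0$ and $\E\log B\le1$. Every term on the
right of \eqref{eq:id} has an integrable positive part, so we may take
expectations term by term:
\begin{align*}
H(Y|F)&\le\log(I+1)+(1+s)(I+1)\\
&=I+\log(I+1)+2.
\end{align*}

\emph{Proof of \eqref{eq:weak}:}
For each value $f$ of $F$ we have $H(Y|F=f)=H(f(X))\le H(X)$, with
strict inequality unless $f$ is injective. Averaging over $f$ gives
\eqref{eq:weak}. If $H(X|Y)>0$, there are $y$ and $x\ne x'$ with
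$p(y|x)>0$ and $p(y|x')>0$. For $z\in\{x,x'\}$ let
\begin{align*}
N_z=\inf_{y'\ne y}\frac{T_{y'}}{p(y'|z)}\ge M_z>0.
\end{align*}
The pair $(N_x,N_{x'})$ is independent of $T_y$. Hence, with positive
probability, $T_y<p(y|z)N_z$ for both values of $z$. On this event
$F(x)=F(x')=y$, so \eqref{eq:weak} is strict.
\end{proof}

\begin{remark}\label{rem:mech}
The set $\mathcal Y^{\mathcal X}$ is at most countable, and it is finite
if $\mathcal Y$ is. Thus $F$ is a discrete RV, and $P_{F|X,Y}$ is a
mechanism with zero leakage in \eqref{eq:h}. Consequently
$h_0\ge H(Y)-H(Y|F)$.
\end{remark}

The second lemma is the argument of
\cite[Lemma~2 and Remark~2]{asoodeh}, applied without the Markov
condition.

\begin{lemma}[Time sharing]\label{lem:coin}
We have $h_\epsilon\ge tH(Y)+(1-t)h_0$.
\end{lemma}

\begin{proof}
Take any $V$ with $I(X;V)=0$, and a coin $Q$ independent of $(X,Y,V)$
with $\Pr(Q=1)=t$. Release $U=(1,Y)$ if $Q=1$ and $U=(0,V)$ if $Q=0$.
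Since $Q$ is a function of $U$ and is independent of $(X,Y)$,
\begin{align*}
I(X;U)&=I(X;U|Q)=tI=\epsilon,\\
I(Y;U)&=I(Y;U|Q)=tH(Y)+(1-t)I(Y;V).
\end{align*}
Now take the supremum over $V$.
\end{proof}

To state the theorem, let $\mathcal S_X$ be the set of one-to-one
representations of $X$ as a pair $(X_1,X_2)$ whose alphabets have at
least two letters each. Put
\begin{align*}
\alpha&=\frac{\epsilon}{H(X)},\qquad
\alpha_2=\frac{\epsilon}{H(X_2)},\\
C&=\log(I+1)+4,\\
\Delta&=\min\{H(X|Y),\ \log(I+1)+2\}.
\end{align*}
Representations with $H(X_2)=0$ are omitted, since $\alpha_2$ is then
undefined. A minimum over the empty set is $+\infty$. The bounds of
\cite{zos23} are
\begin{align*}
U_1^\epsilon&=H(Y|X)+\epsilon,\\
L_1^\epsilon&=U_1^\epsilon-H(X|Y),\\
L_2^\epsilon&=U_1^\epsilon-\alpha H(X|Y)-(1-\alpha)C,\\
L_3^\epsilon&=tH(Y)+(1-t)g_0,\\
L_4^\epsilon&=U_1^\epsilon-C-\min_{\mathcal S_X}\alpha_2H(X_2|Y),\\
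L_5^\epsilon&=U_1^\epsilon-\min_{\mathcal S_X:\,\alpha_2\le1}
 \{\alpha_2H(X|Y)+(1-\alpha_2)C\}.
\end{align*}
The corrections to the printed statement are explained in
Remark~\ref{rem:fix}.

\begin{theorem}[{\cite[Theorem~1]{zos23}}]\label{thm}
For every $P_{XY}$ and every $0\le\epsilon<I(X;Y)$,
\begin{align}
\max\{L_1^\epsilon,L_2^\epsilon,L_3^\epsilon,L_4^\epsilon,L_5^\epsilon\}
\le h_\epsilon\le U_1^\epsilon.\label{eq:main}
\end{align}
If $H(X|Y)=0$, both inequalities are equalities. Conversely, if
$h_\epsilon=L_1^\epsilon<\infty$, then $H(X|Y)=0$.
\end{theorem}

\begin{proof}
The upper bound holds because
\begin{align*}
I(Y;U)\le I(X,Y;U)\le I(X;U)+H(Y|X).
\end{align*}
Lemma~\ref{lem:coin} and $h_0\ge g_0$ give $h_\epsilon\ge L_3^\epsilon$.
By Lemma~\ref{lem:zero} and Remark~\ref{rem:mech},
$h_0\ge H(Y)-I-\Delta=H(Y|X)-\Delta$. Inserting this and
$H(Y)=H(Y|X)+I$ in Lemma~\ref{lem:coin}, we obtain
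\begin{align}
h_\epsilon\ge U_1^\epsilon-(1-t)\Delta.\label{eq:new}
\end{align}
In $L_1^\epsilon$, $L_2^\epsilon$ and $L_5^\epsilon$, the amount
subtracted from $U_1^\epsilon$ is a convex combination of $H(X|Y)$ and
$C$; note that $\alpha<1$ since $\epsilon<I\le H(X)$. In $L_4^\epsilon$
the amount is at least $C$. In all four cases it is at least $\Delta$,
so \eqref{eq:new} proves \eqref{eq:main}.

If $H(X|Y)=0$, then $L_1^\epsilon=U_1^\epsilon$. If $H(X|Y)>0$ and
$L_1^\epsilon<\infty$, then $H(Y)$ is finite and the strict form of
\eqref{eq:weak} gives $h_0>H(Y|X)-H(X|Y)$. Since $t<1$,
Lemma~\ref{lem:coin} yields
$h_\epsilon>U_1^\epsilon-(1-t)H(X|Y)\ge L_1^\epsilon$.
\end{proof}

\begin{remark}\label{rem:fix}
Theorem~\ref{thm} differs from the printed statement in three places,
and it would be false without any one of the changes. For the first two,
let $X=Y=(X_1,X_2)$ consist of two independent fair bits and let
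$\epsilon=3/2$, so that $h_\epsilon=3/2$.
\begin{enumerate}
\item The upper bound is misprinted in \cite{zos23} as
$H(Y|X)-\epsilon$, which is negative in this example. The plus sign
agrees with \cite{zos24}.
\item The condition $\alpha_2\le1$ in $L_5^\epsilon$ is implicit in
\cite[Appendix~A]{zos23}, where $\alpha_2$ is a probability. Without it
the example, in which $\alpha_2=3/2$, would give
$L_5^\epsilon\ge3/2+C/2>h_\epsilon$. Our proof of $L_4^\epsilon$ needs
no such condition.
\item The converse concerns finite values. If $H(Y)=\infty$, then
$h_\epsilon=L_1^\epsilon=\infty$ whatever $H(X|Y)$ is. The other
assertions of the theorem cover this case too.
\end{enumerate}
\end{remark}

\begin{corollary}\label{cor}
Suppose that $0<\epsilon<I$, $H(X|Y)>0$ and $H(Y)<\infty$. Then the
bound \eqref{eq:new} exceeds each of $L_1^\epsilon$, $L_2^\epsilon$,
$L_4^\epsilon$ and $L_5^\epsilon$ by at least $t\Delta>0$.
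\end{corollary}

\begin{proof}
Each of the four was shown above to be at most $U_1^\epsilon-\Delta$.
\end{proof}

\section{Comparison}\label{sec:comp}
We compare the two halves of the proof with the earlier arguments.

\textbf{Positive leakage}: The proof in \cite{zos23} uses an extended
FRL for $L_1^\epsilon$, an extended SFRL for $L_2^\epsilon$, and the
chord of \cite{asoodeh} for $L_3^\epsilon$. For $L_4^\epsilon$ and
$L_5^\epsilon$ it builds a further mechanism from the separation
technique and estimates $I(X;U|Y)$ in two ways. Lemma~\ref{lem:coin}
replaces all of these steps. It suffices because revealing $Y$ gives the
full utility $H(Y)$ at a leakage of only $I$. By Corollary~\ref{cor},
the shorter argument also gives a better bound.

\textbf{Zero leakage, index coding}: The proofs of the SFRL in
\cite{lielgamal,lianantharam,li24} bound $\E\log K$, where $K$ is the
rank of the selected point of a Poisson process. They then bound $H(K)$
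by a maximum entropy argument. The first step requires control of the
points that were not selected, conditionally on the selection. Our proof
of \eqref{eq:strong} has no rank and no such conditioning. Once $F(x)$
is known to have the right law, it uses just two facts about $T$: the
density of each $T_y$ is at most one, and $\E M_x=1$. The estimate
$\E\log B\le1$ is the counterpart of the bound $\E\log K\le I+1$ of
\cite{li24}.

\textbf{Zero leakage, functional information}: The proofs in
\cite[Theorem~5]{flamich} and \cite[Theorem~8]{li26}, which build on
\cite{hill}, have two stages. The conditional entropy is first bounded
by a differential entropy of the selected arrival time, using Campbell's
formula or the Mecke equation. A separate result then compares that
differential entropy with $I$. Both features of our weights $w_y$ have
precedents there. Weights that depend on the arrival times and have
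expected total mass one are used in \cite{flamich}, and a power-law test
density is used in \cite[Theorem~3]{li26}. The step taken here is to use
the shifted power law itself as the weight. The two stages then collapse
into the identity \eqref{eq:id}, and no point process or differential
entropy is needed. These works do prove more about the SFRL than
Theorem~\ref{thm} requires. They allow general alphabets, and
\cite{li26} has the sharper bound $I+\log(I+2)+1$.

\section{Conclusion}
The bounds of \cite[Theorem~1]{zos23} and their tightness statements
follow from one random function and one coin toss. The entropy estimate
for the random function takes two applications of Jensen's inequality.
The extended lemmas and the separation technique are not needed, and the
resulting bound \eqref{eq:new} dominates the four bounds that were
obtained from them.

\end{document}
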